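\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hx}{\hat X}
\newcommand{\bx}{\bar X}
\newcommand{\hn}{\hat N}
\newcommand{\hw}{\hat W}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ink}{\hfill$\blacksquare$\medskip}

\title{\bf A Short Proof of the Limit Theorems for Double-ended Queues with Renewal Arrivals and Exponential Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorems of Liu, Gong and Kulkarni for a double-ended queue with independent renewal arrivals and exponential patience times. The assumptions are theirs: the interarrival times have convergent means and variances and uniformly integrable squares, and the reneging rates are of order $1/n$. One deterministic inequality gives the fluid limit, the diffusion limits and their limiting distributions. The same inequality, together with one coupling, gives the interchange of the heavy traffic and steady state limits for every choice of stationary distributions. Two of the original statements are false in full generality, and we prove corrected versions. First, when the two reneging rates differ, the diffusion limit around the fluid path generally has a different drift. Second, although the state process always returns to a bounded set in finite mean time, it is positive \emph{Harris} recurrent exactly when the pair of residual interarrival times is Harris recurrent, and this can fail for lattice distributions.
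\end{abstract}

\section{Introduction}

Picture a market fed by two independent renewal streams, one of sellers and one of buyers. A newcomer who finds a trader of the opposite kind departs with that trader at once. Otherwise the newcomer waits, and gives up after an exponential time. The number of waiting sellers minus the number of waiting buyers is called a double-ended queue. Liu, Gong and Kulkarni \cite{LGK} studied it when the reneging rates are of order $1/n$ and time is accelerated by the factor $n$. Their Theorems 4.1--4.5 (we use the numbering of the arXiv version) concern a fluid limit, two diffusion limits, the limiting distributions of these diffusions, and finally the interchange of the heavy traffic and steady state limits. Our aim is a short proof of the interchange theorem and of all the results leading to it.

Early analyses of double-ended queues assume Poisson arrivals; see Kashyap \cite{Kashyap} and, for impatient customers, Conolly et al.\ \cite{Conolly}. Liu \cite{Liu} extends the heavy traffic process limit of \cite{LGK} to general patience times. Process limits for queues with exponential patience are usually obtained from the continuity of an integral equation, as in Reed and Ward \cite{RW} and Pang et al.\ \cite{PTW}. We take this route too.

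The standard approaches to interchanging limits are due to Gamarnik and Zeevi \cite{GZ} and Budhiraja and Lee \cite{BL}; Dai et al.\ \cite{DDG} treat many-server queues with abandonment. The proof in \cite{LGK} combines a multiplicative Foster criterion, a construction of petite sets, a second moment estimate, and the arguments of four theorems of \cite{BL}. Other queues have been handled directly in steady state, through the basic adjoint relationship \cite{BDM}, Stein's method \cite{BS} or transforms \cite{VJHM}. With renewal arrivals, stationary equations carry extra terms for the residual times, and these have to be estimated.

Our proof uses the fact that reneging is a restoring force. Two solutions of the integral equation for the queue, with inputs $w$ and $\tilde w$, satisfy
\[
|y(t)-\tilde y(t)|\le e^{-\lambda t}|y(0)-\tilde y(0)|+2\sup_{u\le t}|w(u)-\tilde w(u)|.
\]
With equal starting points, this gives the process limits. With $\tilde y=\tilde w=0$, it gives a moment bound that is uniform in time. With equal inputs, it shows that the queue forgets its past, so that the steady state limit follows from the process limit. We need no petite sets, no Feller property and no stationary equation for the queue.

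The individual ideas have precedents. A Lipschitz constant independent of time is central in \cite{BL}. It is also invoked in the proof of \cite[Lemma A.1]{LGK}, where it is attributed to the Lipschitz continuity of the drift, which alone would not suffice. Our one-step moment inequality is a drift condition of the type used in \cite{GZ,DDG}. That contraction, finite-time convergence and a moment bound imply convergence uniformly in time is a known principle; Schuh and Souttar \cite{SS} give a general formulation. We use the renewal decomposition of Daley and Miyazawa \cite{DM}, a monotone coupling of the usual kind \cite{Lindvall}, and the relation between Harris recurrence and harmonic functions \cite[Chapter 17]{MT}.

Under the assumptions of \cite{LGK}, this note contributes (1) a short derivation of Theorems 4.1, 4.3 and 4.4 of \cite{LGK} and of the existence and convergence of stationary distributions in Theorem 4.5; (2) a heavy traffic limit in which scaled time and $n$ grow at arbitrary relative speeds, for initial states with bounded scaled means; (3) a proof of positive recurrence in the sense of return times, and an exact criterion for Harris recurrence; (4) a corrected form of Theorem 4.2. Remarks \ref{rem:drift} and \ref{rem:harris} show by counterexample that the drift in Theorem 4.2, and the Harris reading of recurrence in Theorem 4.5, cannot be kept as they stand.

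Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:ext} adapts the argument to unequal arrival rates. The proofs of the results in Section \ref{sec:main} are in Appendix \ref{app}.

As for notation, $u^\pm=\max\{\pm u,0\}$ and $\|w\|_t=\sup_{u\le t}|w(u)|$. Paths are right continuous with left limits, and $\Rightarrow$ is weak convergence, in the Skorohod topology for paths. Total variation distance is $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$. The letter $W$ denotes a standard Brownian motion, independent of the initial value of any equation that it drives.

\section{Model formulation}\label{sec:model}

Let $\{U_k\}$ and $\{V_k\}$ be i.i.d.\ sequences of strictly positive random variables, with means $1/\alpha$, $1/\beta$ and finite standard deviations $\sigma$, $\varsigma$. Sellers arrive at times $A_s(0)$, $A_s(0)+U_1$, $A_s(0)+U_1+U_2,\dots$. Let $N_s(t)$ count their arrivals in $[0,t]$, and let $A_s(t)$ be the time from $t$ to the first arrival after $t$. Define $N_b$ and $A_b$ for buyers in the same way. With reneging rates $\theta,\gamma>0$ and unit rate Poisson processes $N_{sr},N_{br}$, the queue length solves
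\begin{equation}\label{queue}
X(t)=X(0)+N_s(t)-N_b(t)-N_{sr}\Big(\theta\int_0^tX^+(u)du\Big)+N_{br}\Big(\gamma\int_0^tX^-(u)du\Big).
\end{equation}
Write $\XX=(X,A_s,A_b)$. We assume that $\XX(0)$, $\{U_k\}$, $\{V_k\}$, $N_{sr}$ and $N_{br}$ are independent. Then $\XX$ is a Markov process on $\ZZ\times(0,\infty)^2$, and so is the pair of \emph{clocks} $(A_s,A_b)$ on $(0,\infty)^2$. Ordinary renewal arrivals correspond to independent initial coordinates, with $A_s(0)$ and $A_b(0)$ distributed as $U_1$ and $V_1$.

We quote two facts of renewal theory, stated for sellers \cite[Chapters V and VII]{Asmussen}.
\begin{itemize}
\item[(F1)] By Lorden's inequality \cite{Lorden} and Wald's identity, for every initial law,
\[
\E A_s(t)\le \E(A_s(0)-t)^++\alpha\E U_1^2,\qquad \E N_s(t)\le\alpha t+\alpha^2\E U_1^2 .
\]
\item[(F2)] The only stationary law of $A_s$ has density $\alpha\PP(U_1>u)$, and so has mean $\alpha\E U_1^2/2$. If $U_1$ is \emph{spread out} (some convolution power of its law is not singular), then $A_s(t)$ converges to this law in total variation from every initial value.
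\end{itemize}

We call $\XX$ \emph{positive recurrent} if there are a bounded set $K$ and constants $T,C>0$ such that $\inf\{t\ge T:\XX(t)\in K\}$ has mean at most $C(1+|z|)$ from every initial state $z$. A Markov process is \emph{Harris recurrent} if there is a probability measure $\varphi$ such that, from every initial state, it almost surely spends infinite time in each set $B$ with $\varphi(B)>0$. It is \emph{positive Harris recurrent} if it also has a stationary distribution.

\section{Fluid and diffusion approximations}\label{sec:main}

Take a sequence of such queues, marked by a superscript $n$. The following assumption is in force throughout, and $\alpha,\beta,\sigma,\varsigma,\theta,\gamma$ now denote limits.

\begin{assumption}\label{ass}\hfill
\begin{itemize}
\item[\rm(i)] $(\alpha^n,\beta^n,\sigma^n,\varsigma^n,n\theta^n,n\gamma^n)\to(\alpha,\beta,\sigma,\varsigma,\theta,\gamma)\in(0,\infty)^6$.
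\item[\rm(ii)] The families $\{(U_1^n)^2\}$ and $\{(V_1^n)^2\}$ are uniformly integrable.
\item[\rm(iii)] $\sup_n\E[A^n_s(0)+A^n_b(0)]<\infty$.
\end{itemize}
\end{assumption}

Parts (i) and (ii) are the hypotheses of \cite{LGK}, and (iii) is automatic for the ordinary renewal arrivals considered there. By (F1), the queues \emph{restarted} at any deterministic times again satisfy Assumption \ref{ass}, with a bound in (iii) that does not depend on those times.

Fix $0<\lambda\le\Lambda$ such that all $n\theta^n$ and $n\gamma^n$ lie in $[\lambda,\Lambda]$. Put
\begin{gather*}
h(u)=\theta u^+-\gamma u^-,\qquad h^n(u)=n\theta^nu^+-n\gamma^nu^-,\qquad c^n=\sqrt n(\alpha^n-\beta^n),\\
a=\sqrt{\alpha^3\sigma^2+\beta^3\varsigma^2},\qquad b=\sqrt{a^2+|\alpha-\beta|},\qquad \bx^n(t)=\frac{X^n(nt)}{n},\qquad \hx^n(t)=\frac{X^n(nt)}{\sqrt n}.
\end{gather*}
For each of the four counting processes, let $\hn^n(t)=(N^n(nt)-\rho nt)/\sqrt n$, where $\rho$ is its rate $\alpha^n$, $\beta^n$ or $1$. Then \eqref{queue} becomes
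\begin{equation}\label{scaled}
\hx^n(t)=\hx^n(0)+\hw^n(t)+c^nt-\int_0^th^n(\hx^n(u))du,
\end{equation}
where $\hw^n=\hn^n_s-\hn^n_b-\hat M^n$ and
\[
\hat M^n(t)=\hn^n_{sr}\Big(\int_0^t h^n(\bx^n(u))^+du\Big)-\hn^n_{br}\Big(\int_0^t h^n(\bx^n(u))^-du\Big).
\]

Call a Borel function $g(t,u)$ \emph{admissible} if $g(\cdot,0)$ is bounded and all difference quotients of $g(t,\cdot)$ lie in $[\lambda,\Lambda]$. For $y_0\in\RR$ and a path $w$ with $w(0)=0$, Picard iteration gives a unique solution $y=\M_g(y_0,w)$ of
\[
y(t)=y_0+w(t)-\int_0^tg(u,y(u))du .
\]
Thus \eqref{scaled} says that $\hx^n=\M_{h^n-c^n}(\hx^n(0),\hw^n)$.

\begin{lemma}\label{contr} Let $g$ and $g^n$ be admissible.
\begin{itemize}
\item[\rm(i)] If $y=\M_g(y_0,w)$ and $\tilde y=\M_g(\tilde y_0,\tilde w)$, then for all $t\ge0$,
\begin{equation}\label{key}
|y(t)-\tilde y(t)|\le e^{-\lambda t}|y_0-\tilde y_0|+2\|w-\tilde w\|_t .
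\end{equation}
\item[\rm(ii)] Suppose that $\sup_{n,t}|g^n(t,0)|<\infty$ and that $g^n(t,\cdot)\to g(t,\cdot)$ pointwise for almost every $t$. If $(y_0^n,w^n)\Rightarrow(y_0,w)$ and $w$ is continuous, then $\M_{g^n}(y^n_0,w^n)\Rightarrow\M_g(y_0,w)$.
\end{itemize}
\end{lemma}

\subsection{Fluid approximation}

For $x_0\in\RR$, let $x=\M_{h-\alpha+\beta}(x_0,0)$ and $x^n=\M_{h^n-\alpha^n+\beta^n}(x_0,0)$. So $x$ solves $x'=\alpha-\beta-\theta x^++\gamma x^-$ with $x(0)=x_0$.

\begin{theorem}\label{fluid}
If $\E|\bx^n(0)-x_0|\to0$, then $\E\|\bx^n-x\|_t\to0$ for every $t\ge0$.
\end{theorem}

\subsection{Diffusion approximations}

Let $Z^n=\hx^n-\sqrt n\,x^n$. For admissible $g$, consider the equation
\begin{equation}\label{Z}
Z(t)=Z(0)+\int_0^t\sqrt{a^2+|h(x(u))|}\,dW(u)-\int_0^tg(u,Z(u))du .
\end{equation}

\begin{theorem}\label{diff}
Suppose that $Z^n(0)\Rightarrow Z(0)$. In each of the following cases $Z^n\Rightarrow Z$, where $Z$ solves \eqref{Z} with the stated $g$.
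\begin{itemize}
\item[\rm(a)] $\theta=\gamma$ or $x\not\equiv0$. Here $g(t,z)=\theta z$ when $x(t)\ge0$, and $g(t,z)=\gamma z$ when $x(t)<0$.
\item[\rm(b)] $x\equiv0$ and $c^n\to c\in[-\infty,\infty]$. Let $\kappa=\theta$ if $c\ge0$ and $\kappa=\gamma$ otherwise. For infinite $c$, $g(t,z)=\kappa z$. For finite $c$, $g(t,z)=h(z+\xi(t))-h(\xi(t))$ with $\xi(t)=c(1-e^{-\kappa t})/\kappa$.
\end{itemize}
\end{theorem}

If neither case applies, (b) still describes all subsequential limits.

\begin{theorem}\label{heavy}
Suppose that the heavy traffic condition
\begin{equation}\label{htc}
c^n=\sqrt n(\alpha^n-\beta^n)\to c\in\RR
\end{equation}
holds and that $\hx^n(0)\Rightarrow\hx(0)$. Then the fluid limit is zero and $\hx^n\Rightarrow\hx$, where
\begin{equation}\label{OU}
\hx(t)=\hx(0)+aW(t)+ct-\theta\int_0^t\hx^+(u)du+\gamma\int_0^t\hx^-(u)du .
\end{equation}
\end{theorem}

For $v>0$, let $\psi_{c,v}$ be the probability law on $\RR$ with density proportional to
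\[
\exp\big\{\big(2cu-\theta(u^+)^2-\gamma(u^-)^2\big)/v^2\big\}.
\]
Completing the square on each half-line gives the piecewise normal densities of \cite[Theorem 4.4]{LGK}.

\begin{theorem}\label{limitlaw} For every initial law, the following hold as $t\to\infty$.
\begin{itemize}
\item[\rm(i)] $\hx(t)\Rightarrow\psi_{c,a}$, and $\psi_{c,a}$ is the unique stationary distribution of \eqref{OU}.
\item[\rm(ii)] If $g=h$ in \eqref{Z}, then $Z(t)\Rightarrow\psi_{0,b}$. If instead $g(t,z)=\kappa z$ for all large $t$, as happens in case {\rm(a)}, then $Z(t)\Rightarrow N(0,b^2/(2\kappa))$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:drift}
Theorem 4.2 of \cite{LGK} takes $g=h$ in all cases. This agrees with Theorem \ref{diff} when $\theta=\gamma$, and when $x\equiv0$ and $c=0$. It fails in general. Let $\theta\ne\gamma$, $\alpha>\beta$, $x_0=(\alpha-\beta)/\theta$ and $X^n(0)=\lfloor nx_0\rfloor$. By case (a), the limit of $Z^n$ is a centered Gaussian process. The solution with $g=h$ is not, because its limiting law $\psi_{0,b}$ gives $(0,\infty)$ the mass $\sqrt\gamma/(\sqrt\theta+\sqrt\gamma)\ne1/2$. The reason is that near a positive fluid path there are no buyers to renege. Drifts linearized along the fluid path are familiar for Markovian networks \cite{MMR}; see also the sketch for a related two-sided model in \cite[Section 7.4.2]{Mathijsen}.
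\end{remark}

\subsection{Interchange of the heavy traffic and steady state limits}

The recurrence properties below are unaffected by rescaling time and space, so we state them for $\XX^n$ itself.

\begin{theorem}\label{main}\hfill
\begin{itemize}
\item[\rm(i)] For each $n$, $\XX^n$ has a stationary distribution and is positive recurrent. It is positive Harris recurrent if and only if $(A^n_s,A^n_b)$ is Harris recurrent. This holds in particular if $U^n_1$ or $V^n_1$ is spread out.
\item[\rm(ii)] Assume \eqref{htc} and $\sup_n\E|\hx^n(0)|<\infty$. Then $\hx^n(t_n)\Rightarrow\psi_{c,a}$ for every sequence $t_n\to\infty$.
\item[\rm(iii)] Assume \eqref{htc}. Let $\Pi^n$ be any stationary distribution of $\XX^n$, and let $\pi^n$ be the law of $X^n/\sqrt n$ under $\Pi^n$. Then $\pi^n\Rightarrow\psi_{c,a}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:harris}
The argument for Theorem 4.5 of \cite{LGK} aims at positive Harris recurrence with no condition on the clocks. This cannot hold. Let $U_1^n$ and $V_1^n$ be uniform on $\{1,2\}$, and let $\theta^n=\theta/n$ and $\gamma^n=\gamma/n$. All the assumptions are met, with $c=0$. But $A_s^n(t)-A_b^n(t)$ is constant modulo $1$, so the state space splits into two disjoint absorbing sets. (The minorization in \cite[Lemma A.2]{LGK} treats the first arrival times as random, whereas the initial state fixes them.) Parts (ii) and (iii) cover this example as well.
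\end{remark}

\section{Extensions}\label{sec:ext}

The proof of Theorem \ref{main}(iii) also works away from heavy traffic. Suppose that $\alpha\ne\beta$. Let $\kappa=\theta$ if $\alpha>\beta$ and $\kappa=\gamma$ otherwise, and let $\zeta^n$ solve $h^n(\zeta^n)=c^n$. Then under any stationary distributions,
\[
X^n/\sqrt n-\zeta^n\Rightarrow N(0,b^2/(2\kappa)).
\]
To see this, apply the proofs of Theorem \ref{main}(ii) and (iii) to $\hx^n-\zeta^n$, with three changes.
\begin{itemize}
\item[1.] The drift function is $g^n(z)=h^n(z+\zeta^n)-h^n(\zeta^n)$. It vanishes at $0$ and converges to $\kappa z$.
\item[2.] Since $\zeta^n/\sqrt n\to(\alpha-\beta)/\kappa$, we have $|\bx^n|\le|\hx^n-\zeta^n|+C$, and the moment bound goes through. The restarted queues then have the constant fluid limit $(\alpha-\beta)/\kappa$, so their inputs converge to $bW$.
\item[3.] In the proof of (iii), start from $X^n(0)=\lfloor\sqrt n\,\zeta^n\rfloor$.
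\end{itemize}
As a check, take Poisson arrivals with rates $1$ and $2$, and reneging rates $0.01$ and $0.02$. This normal approximation has mean $-50$ and variance $100$. Its second moment, $2600$, agrees with the value computed from the birth and death chain in \cite[Table 5]{LGK}.

\begin{thebibliography}{99}\small
\bibitem{Asmussen} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{BDM} A. Braverman, J. G. Dai and M. Miyazawa. Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. \emph{Stochastic Systems} 7, 2017.
\bibitem{BS} A. Braverman and Z. Scully. Diffusion approximation error for queueing systems with general primitives. arXiv:2407.12716.
\bibitem{BL} A. Budhiraja and C. Lee. Stationary distribution convergence for generalized Jackson networks in heavy traffic. \emph{Math. Oper. Res.} 34, 2009.
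\bibitem{Conolly} B. W. Conolly, P. R. Parthasarathy and N. Selvaraju. Double-ended queues with impatience. \emph{Comput. Oper. Res.} 29, 2002.
\bibitem{DDG} J. G. Dai, A. B. Dieker and X. Gao. Validity of heavy-traffic steady-state approximations in many-server queues with abandonment. arXiv:1306.5346.
\bibitem{DM} D. J. Daley and M. Miyazawa. A martingale view of Blackwell's renewal theorem and its extensions to a general counting process. arXiv:1712.06278.
\bibitem{GZ} D. Gamarnik and A. Zeevi. Validity of heavy traffic steady-state approximations in generalized Jackson networks. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem{KT} S. Karlin and H. M. Taylor. \emph{A Second Course in Stochastic Processes}. Academic Press, 1981.
\bibitem{Kashyap} B. R. K. Kashyap. The double-ended queue with bulk service and limited waiting space. \emph{Oper. Res.} 14, 1966.
\bibitem{Lindvall} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.
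\bibitem{Liu} X. Liu. Diffusion approximations for double-ended queues with reneging in heavy traffic. arXiv:1607.01744.
\bibitem{LGK} X. Liu, Q. Gong and V. G. Kulkarni. Diffusion models for double-ended queues with renewal arrival processes. \emph{Stochastic Systems} 5(1):1--61, 2015. arXiv:1401.5146.
\bibitem{Lorden} G. Lorden. On excess over the boundary. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{MMR} A. Mandelbaum, W. A. Massey and M. I. Reiman. Strong approximations for Markovian service networks. \emph{Queueing Systems} 30, 1998.
\bibitem{Mathijsen} B. W. J. Mathijsen. Asymptotic dimensioning of stochastic service systems. arXiv:1706.09440.
\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{PTW} G. Pang, R. Talreja and W. Whitt. Martingale proofs of many-server heavy-traffic limits for Markovian queues. \emph{Probab. Surveys} 4, 2007.
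\bibitem{Prokhorov} Yu. V. Prokhorov. Convergence of random processes and limit theorems in probability theory. \emph{Theory Probab. Appl.} 1, 1956.
\bibitem{RW} J. Reed and A. R. Ward. A diffusion approximation for a generalized Jackson network with reneging. \emph{Proc. 42nd Allerton Conference}, 2004.
\bibitem{SS} K. Schuh and I. Souttar. Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems. arXiv:2412.05239.
\bibitem{VJHM} S. M. Varma, P. Jhunjhunwala, D. Hurtado-Lange and S. T. Maguluri. Transform method for stochastic processing and matching networks. arXiv:2607.22618.
\bibitem{Whitt} W. Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Besides (F1), (F2) and basic martingale theory, we use three classical facts.
\begin{itemize}
\item[(F3)] If the rows of an array $\{\eta^n_k\}$ are i.i.d.\ and centered, with uniformly integrable squares and variances tending to $v^2$, then $n^{-1/2}\sum_{k\le n\cdot}\eta^n_k\Rightarrow vW$ \cite{Prokhorov}.
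\item[(F4)] Let $Y^n\Rightarrow Y$ with $Y$ continuous. If nondecreasing processes $T^n\ge0$ converge in probability, locally uniformly, to a deterministic continuous $T$, then $Y^n\circ T^n\Rightarrow Y\circ T$. This also holds jointly for several coordinates \cite[Section 13.2]{Whitt}.
\item[(F5)] If $g$ is Lipschitz and $\exp\{-2v^{-2}\int_0^ug\}$ is integrable in $u$, then its normalization is a stationary density of $dY=v\,dW-g(Y)dt$ \cite[Chapter 15]{KT}.
\end{itemize}

\pf{Proof of Lemma \ref{contr}}
(i) Let $\Delta=w-\tilde w$ and $p=y-\tilde y-\Delta$. Write $g(t,y(t))-g(t,\tilde y(t))=k(t)(y(t)-\tilde y(t))$ with $k$ measurable and $\lambda\le k\le\Lambda$. Then $p$ is absolutely continuous and $p'=-k(p+\Delta)$ almost everywhere. With $I(t)=\int_0^tk$,
\[
p(t)=e^{-I(t)}(y_0-\tilde y_0)-\int_0^tk(u)e^{I(u)-I(t)}\Delta(u)du .
\]
The kernel in the integral is positive and has mass $1-e^{-I(t)}\le1$. This proves \eqref{key}.

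(ii) By Skorohod representation, assume that $y_0^n\to y_0$ and $w^n\to w$ locally uniformly, almost surely. Let $y=\M_g(y_0,w)$ and $\epsilon^n(t)=\int_0^t(g^n-g)(u,y(u))du$. Then $y=\M_{g^n}(y_0,w+\epsilon^n)$, and $\|\epsilon^n\|_t\to0$ by dominated convergence. Now apply \eqref{key} with $g^n$. \ink

\begin{lemma}\label{moment}
There is a constant $C$ such that $\E\|\hw^n\|_t\le C(1+t+\E|\bx^n(0)|)^{1/2}$ for all $n$ and $t$. It depends on the initial states only through the bound in Assumption {\rm\ref{ass}(iii)}.
\end{lemma}

\pf{Proof}
Let $S^n_j=\sum_{k\le j}(1-\alpha^nU^n_k)$. The first seller after time $t$ arrives at $t+A^n_s(t)=A^n_s(0)+\sum_{k\le N^n_s(t)}U^n_k$. Hence
\begin{equation}\label{decomp}
N^n_s(t)-\alpha^nt=S^n_{N^n_s(t)}+R^n(t),\qquad \|R^n\|_t\le\alpha^n\Big(A^n_s(0)+\max_{k\le N^n_s(t)}U^n_k\Big),
\end{equation}
where $R^n(t)=\alpha^n(A^n_s(t)-A^n_s(0))$. Put $J=N^n_s(nt)$. This is a stopping time for the filtration $\sigma(A^n_s(0),U^n_1,\dots,U^n_j)$. By Doob's inequality and Wald's second identity, $\E\max_{j\le J}(S^n_j)^2\le4(\alpha^n\sigma^n)^2\E J$. Also $\alpha^nU^n_k\le1+2\max_{j\le J}|S^n_j|$ for $k\le J$. With (F1), this gives
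\begin{equation}\label{arr}
\E\|\hn^n_s\|_t\le C(1+t)^{1/2},
\end{equation}
and the same bound holds for buyers.

The process $\hat M^n$ is a difference of compensated counting processes, hence a local martingale. Its quadratic variation at $t$ is $1/n$ times the number of abandonments by time $nt$. No trader abandons twice, so Doob's inequality and (F1) give
\[
\E\|\hat M^n\|_t^2\le\frac4n\,\E\big[|X^n(0)|+N^n_s(nt)+N^n_b(nt)\big]\le C(1+t+\E|\bx^n(0)|).
\]
Adding the three bounds proves the lemma. \ink

\pf{Proof of Theorem \ref{fluid}}
Dividing \eqref{scaled} by $\sqrt n$ gives $\bx^n=\M_{h^n-\alpha^n+\beta^n}(\bx^n(0),\hw^n/\sqrt n)$. By \eqref{key} and Lemma \ref{moment},
\[
\E\|\bx^n-x^n\|_t\le\E|\bx^n(0)-x_0|+2n^{-1/2}\E\|\hw^n\|_t\to0 .
\]
Finally, $\|x^n-x\|_t\to0$ by Lemma \ref{contr}(ii). \ink

\begin{lemma}\label{noise}
If $\bx^n(0)\to x_0$ in probability, then $\hw^n\Rightarrow\int_0^\cdot\sqrt{a^2+|h(x(u))|}\,dW(u)$. The convergence is joint with any weakly convergent sequence of real functions of $\XX^n(0)$, whose limit is independent of $W$.
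\end{lemma}

\pf{Proof}
Replace $X^n(0)$ by $\lfloor nx_0\rfloor$ on the event $\{|\bx^n(0)-x_0|>1\}$, whose probability tends to zero. Theorem \ref{fluid} then shows that $\|\bx^n-x\|_t\to0$ in probability.

Consider $n^{-1/2}S^n_{\lfloor n\cdot\rfloor}$, its analogue for buyers, $\hn^n_{sr}$ and $\hn^n_{br}$. These four processes are independent of each other and of $\XX^n(0)$. By (F3) and the functional central limit theorem for the Poisson process, they converge to Brownian motions with variances $\alpha^2\sigma^2$, $\beta^2\varsigma^2$, $1$ and $1$. In $\hw^n$ they are evaluated at the times $N^n_s(nt)/n$, $N^n_b(nt)/n$ and $\int_0^th^n(\bx^n)^\pm$. By \eqref{arr} and the first paragraph, these times converge to $\alpha t$, $\beta t$ and $\int_0^th(x)^\pm$.

The remainder $R^n(n\cdot)/\sqrt n$ from \eqref{decomp} is negligible. Indeed, $A^n_s(0)/\sqrt n\to0$ in probability, and for all $L,\epsilon>0$,
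\[
\PP\Big(\max_{k\le Ln}U^n_k>\epsilon\sqrt n\Big)\le L\epsilon^{-2}\,\E\big[(U^n_1)^2;\,U^n_1>\epsilon\sqrt n\big]\to0 .
\]
The same is true for buyers. By (F4), $\hw^n$ converges to a continuous centered Gaussian process with independent increments and variance $a^2t+\int_0^t|h(x(u))|du$. This is the stated limit. \ink

\pf{Proof of Theorem \ref{diff}}
Subtracting the equation for $\sqrt n\,x^n$ from \eqref{scaled} gives
\[
Z^n=\M_{g^n}(Z^n(0),\hw^n),\qquad g^n(t,z)=h^n(z+\sqrt n\,x^n(t))-h^n(\sqrt n\,x^n(t)).
\]
Each $g^n$ is admissible with $g^n(t,0)=0$, and $\bx^n(0)\to x_0$ in probability. By Lemmas \ref{contr}(ii) and \ref{noise}, it suffices to check that $g^n(t,\cdot)\to g(t,\cdot)$ for almost every $t$.

If $\theta=\gamma$, this holds because $g^n(t,z)$ lies between $n\theta^nz$ and $n\gamma^nz$. Next suppose that $x\not\equiv0$. A solution of a scalar autonomous Lipschitz equation is constant or strictly monotone, so $x$ has at most one zero. At every other time, $\sqrt n\,x^n(t)\to\pm\infty$ according to the sign of $x(t)$, which gives (a). In case (b) we have $\sqrt n\,x^n(t)=c^n(1-e^{-\kappa^nt})/\kappa^n$, where $\kappa^n=n\theta^n$ if $c^n\ge0$ and $\kappa^n=n\gamma^n$ otherwise. For $t>0$, this tends to $\xi(t)$ if $c$ is finite and to $c$ if it is infinite. \ink

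\pf{Proof of Theorem \ref{heavy}}
Here $\alpha=\beta$ and $\bx^n(0)\to0$ in probability, so $x\equiv0$. Lemma \ref{noise} gives $(\hx^n(0),\hw^n)\Rightarrow(\hx(0),aW)$. Apply Lemma \ref{contr}(ii) with $g^n=h^n-c^n$. \ink

\pf{Proof of Theorem \ref{limitlaw}}
Each process in the theorem has the form $Y=\M_g(Y(0),\int_0^\cdot v(u)dW(u))$, where $g(t,\cdot)$ equals a fixed function $g_*$ for all large $t$, and $\int_0^\infty(v(u)-v_*)^2du<\infty$. For $\hx$ we have $v\equiv v_*=a$. For $Z$, take $v_*=b$ and let $x_*$ solve $h(x_*)=\alpha-\beta$. The constant $x_*$ solves the fluid equation, so \eqref{key} gives
\[
(v(t)-b)^2\le|v(t)^2-b^2|\le\Lambda|x(t)-x_*|\le\Lambda e^{-\lambda t}|x_0-x_*| .
\]

Let $Y_*$ be the stationary solution of $dY_*=v_*dW-g_*(Y_*)dt$ given by (F5). Its marginal law is the limit claimed in the theorem. The martingale $Q=\int_0^\cdot(v-v_*)dW$ is bounded in $L^2$, so it converges almost surely. For large $t_0$ and $t\ge t_0$, \eqref{key} gives
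\[
|Y(t)-Y_*(t)|\le e^{-\lambda(t-t_0)}|Y(t_0)-Y_*(t_0)|+2\sup_{u\ge t_0}|Q(u)-Q(t_0)| .
\]
Letting $t\to\infty$ and then $t_0\to\infty$ shows that $Y(t)-Y_*(t)\to0$ almost surely. Uniqueness in (i) follows from convergence for every initial law. \ink

\subsection{Proof of Theorem \ref{main}}

In the next lemma and in the proof of part (i), $n$ is fixed and omitted from the notation for processes. Let $P_t$ be the transition kernel of $\XX$, and put $r=\min\{\theta^n,\gamma^n\}$.

\begin{lemma}\label{couple}\hfill
\begin{itemize}
\item[\rm(a)] Two queues with the same arrivals, started from $i$ and $j$, can be coupled so that $|X-\tilde X|$ is nonincreasing and $\E|X(t)-\tilde X(t)|\le e^{-rt}|i-j|$.
\item[\rm(b)] For each stationary law $\rho$ of the clocks, $\XX$ has a stationary distribution $\Pi_\rho$ such that $\|\mu P_t-\Pi_\rho\|_{TV}\to0$ for every initial law $\mu$ with clock marginal $\rho$.
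\end{itemize}
\end{lemma}

\pf{Proof}
(a) Attach independent Poisson processes to the edges of $\ZZ$, with rate $\theta^n$ to the right of $0$ and rate $\gamma^n$ to the left. When an edge between $0$ and the current position of a queue rings, move that queue one step toward $0$. This produces the correct reneging rates for both queues. A ring of any of the $|X-\tilde X|$ edges between the two queues reduces their distance by one. All other rings, and all arrivals, leave the distance unchanged. So the distance only decreases, at rate at least $r|X-\tilde X|$, which proves (a).

(b) Let $\mu_t=(\delta_0\otimes\rho)P_t$, whose clock marginal is $\rho$ for every $t$. The distance in (a) is an integer, so every $\mu$ with clock marginal $\rho$ satisfies
\begin{equation}\label{tv}
\|\mu P_t-\mu_t\|_{TV}\le\int\min\{1,e^{-rt}|i|\}\,\mu(di,dy_1,dy_2).
\end{equation}
Taking $\mu=\mu_u$ with $0\le u\le1$ gives $\|\mu_{t+u}-\mu_t\|_{TV}\le e^{-rt}\,\E[N_s(1)+N_b(1)]$. Thus $\mu_t$ is Cauchy in total variation. Its limit $\Pi_\rho$ is stationary, because each $P_t$ is a contraction in that distance. The right side of \eqref{tv} tends to zero by dominated convergence, and (b) follows. \ink

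\pf{Proof of part (i)}
\emph{Existence.} The product of the two laws in (F2) is stationary for the clocks, so Lemma \ref{couple}(b) gives a stationary distribution $\Pi$.

\emph{Return times.} Write $z=(i,y_1,y_2)$ and $L(z)=|i|+y_1+y_2$. Comparison with an initially empty queue, by Lemma \ref{couple}(a) and (F1), gives $\E_z|X(1)|\le e^{-r}|i|+C$ with $C$ independent of $z$. Iterate this, and apply (F1) to the clocks. For every integer $T\ge1$ we obtain
\[
P_TL(z)\le L(z)-\big[(1-e^{-r})|i|+\min\{y_1,T\}+\min\{y_2,T\}\big]+C_0,
\]
where $C_0$ depends on neither $z$ nor $T$. Choose $T\ge C_0+1$. The bracket is at least $T$ outside a bounded set $K$, so $P_TL\le L-1$ there. By optional stopping (Foster's criterion), the chain $\XX(kT)$ reaches $K$ from $z$ in at most $L(z)$ steps on average. The mean of $\inf\{t\ge T:\XX(t)\in K\}$ is therefore at most $T(1+P_TL(z))\le T(1+C_0+L(z))$.

\emph{Harris recurrence.} If $\XX$ is Harris recurrent, so is its projection onto the clocks. For the converse, let $\Pi(B)>0$, and let $f(z)$ be the probability, starting from $z$, of spending infinite time in $B$. Then $P_tf=f$. The two queues in Lemma \ref{couple}(a) merge almost surely, so $f$ is a function of the clocks alone. It suffices to show that $f$ is constant. Indeed, the constant is then $0$ or $1$ by L\'evy's zero-one law, and it is not $0$ because $\E_\Pi[t^{-1}\int_0^t1_B(\XX(u))du]=\Pi(B)$ for all $t$.

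Suppose that the clocks are Harris recurrent, with measure $\varphi$. Since $P_tf=f$, the bounded martingale $f(A_s(t),A_b(t))$ is constant between arrivals. It converges almost surely, and the mean of its limit is its initial value. If $\varphi(f\ge q)>0$, the limit is at least $q$ from every initial state, so $f\ge q$ everywhere. Likewise, $\varphi(f\le q)>0$ implies $f\le q$ everywhere. One of these alternatives holds for each $q$, so $f$ is constant.

Suppose instead that $U_1^n$ is spread out; the case of $V_1^n$ is symmetric. From a fixed initial state the two clocks evolve independently. Letting $t\to\infty$ in $f=P_tf$ and using (F2) shows that $f$ does not depend on $y_1$. Then $f(y_2)=f(y_2-t)$ for $0\le t<y_2$, so $f$ is again constant. \ink

\pf{Proof of part (ii)}
Let $m^n(t)=\E|\hx^n(t)|$. Restart the queue at scaled time $t_0$, regard the term $c^nt$ in \eqref{scaled} as part of the input, and compare with $\M_{h^n}(0,0)=0$. By \eqref{key} and Lemma \ref{moment},
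\[
m^n(t_0+u)\le e^{-\lambda u}m^n(t_0)+2|c^n|+2C\sqrt{2+m^n(t_0)},\qquad 0\le u\le1 .
\]
For $u=1$, the right side is at most $\frac12(1+e^{-\lambda})m^n(t_0)+C'$, with $C'$ independent of $n$ and $t_0$. So $m^n$ is uniformly bounded at integer times, and then the same inequality gives
\[
m_*:=\sup_{n,t}m^n(t)<\infty .
\]

Fix $T>0$. For large $n$, restart the $n$th queue at scaled time $t_n-T$, and call its input $w^n=\hw^n(t_n-T+\cdot)-\hw^n(t_n-T)$. Since $\E|\bx^n(t_n-T)|\le m_*/\sqrt n\to0$, Lemma \ref{noise} gives $w^n\Rightarrow aW$. Put
\[
Y^n=\M_{h^n-c^n}(0,w^n),\qquad Y=\M_{h-c}(0,aW).
\]
Then $Y^n(T)\Rightarrow Y(T)$ by Lemma \ref{contr}(ii). The restarted queue and $Y^n$ have the same input, so \eqref{key} gives $\E|\hx^n(t_n)-Y^n(T)|\le m_*e^{-\lambda T}$. Hence, for every bounded $1$-Lipschitz function $F$,
\[
\limsup_{n\to\infty}\big|\E F(\hx^n(t_n))-\E F(Y(T))\big|\le m_*e^{-\lambda T}.
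\]
Let $T\to\infty$. Since $Y(T)\Rightarrow\psi_{c,a}$ by Theorem \ref{limitlaw}(i), the claim follows. \ink

\pf{Proof of part (iii)}
The clock marginal $\rho^n$ of $\Pi^n$ is stationary for the clocks, and Lemma \ref{couple}(b) with $\mu=\Pi^n$ shows that $\Pi^n=\Pi_{\rho^n}$. Start the $n$th queue empty, with its clocks distributed as $\rho^n$. Assumption \ref{ass}(iii) holds by (F2). By Lemma \ref{couple}(b), we can choose $t_n\ge n$ such that the law of $\hx^n(t_n)$ is within $1/n$ of $\pi^n$ in total variation. Part (ii) now gives $\pi^n\Rightarrow\psi_{c,a}$. \ink

\end{document}
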